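\documentclass[conference,twocolumn,a4paper,10pt]{IEEEtran}
\usepackage{cite,amssymb,amsmath,mathrsfs}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\aL}{\alpha_{\mathsf{L}}}
\newcommand{\aH}{\alpha_{\mathsf{H}}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Co}{C^{\circ}}
\newcommand{\Cfb}{C^{\circ}_{n,\mathrm{FB}}}
\newcommand{\Cdel}{C_{\mathrm{del}}}

\begin{document}

\title{Shannon Capacity of Signal Transduction\\ Without a Reference Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thomas and Eckford showed that $n$ independent two-state receptors have $n$ times the capacity $C_1$ of one receptor, with or without feedback. Their receiver knows when each binding and unbinding event occurs. We ask what the capacity is if it knows only the order of the events. One receptor then has capacity zero, whereas $n\ge2$ receptors have positive capacity, strictly below $nC_1$. We give a single-letter formula for the feedback capacity for every $n$. Without feedback, we find the leading term of the capacity for weak signals, again for every $n$; this term is at most $(n-1)C_1/2$, with equality at half occupancy. For any fixed reaction rates, the capacity per receptor converges as $n\to\infty$ to a multi-letter expression, which is positive and at most $(\log 2)C_1$. If the peak concentration then tends to infinity, this limit tends to $2\beta\kappa$. Here $\beta$ is the unbinding rate, $\kappa=\lim_{d\to1}\Cdel(d)/(1-d)$, and $\Cdel(d)$ is the capacity of the binary deletion channel. In the same regime, feedback raises $2\beta\kappa$ to $2\beta\log2$.
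\end{abstract}

\section{Introduction}

A cell learns the concentration of a signaling molecule, or {\em ligand}, from surface receptors that capture and release it at random. Capture is faster when ligand is abundant, while release does not depend on the concentration. The message is therefore written in waiting times, and to read a waiting time one needs a clock.

Thomas and Eckford \cite{TE} calculated the capacity of $n$ identical, independent receptors in the limit of a vanishing time step. They found that capacity is additive over receptors, that IID inputs attain it, and that feedback does not increase it. They also remark that molecular systems usually have no reference clock, and give this as a reason to prefer continuous time. Their decoder is nevertheless told the time of every event. We take the remark literally. How much can a cell learn if it registers that a receptor has bound or released a ligand, in the correct order, but not when?

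The single-receptor channel was solved in \cite{TE1}. Related work treats populations in discrete time \cite{TF}, receptors with more states \cite{ET}, and receptors with hidden states \cite{HET}; in all of these the receiver has a time axis. Other channels without a common clock are studied in \cite{YCHW,SOA}. Our problem is closer to Dobrushin's channels with synchronization errors \cite{Dob}. From that literature we borrow the device of revealing block boundaries \cite{FD,Dalai} and the Poisson approximation of the deletion channel \cite{MD} (see also \cite{AD}). We know of no earlier capacity result for receptors observed only through the order of their events.

We show that all three conclusions of \cite{TE} fail without a clock. A single receptor is useless, but two or more can time one another, and IID inputs carry no information as their time step shrinks. Proposition~\ref{p:fb} gives the feedback capacity for all $n$ and all reaction rates. Without feedback, we determine the capacity to leading order for weak signals and any $n$ (Proposition~\ref{p:weak}), and for large $n$ and any fixed rates (Proposition~\ref{p:large}). Our main result, Proposition~\ref{p:del}, concerns the limit in which first $n$ and then the peak concentration tend to infinity. With a clock, the capacity per receptor diverges in this limit. Without one, it converges to exactly twice the unbinding rate times the high-deletion constant of the binary deletion channel, and feedback more than doubles it.

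\section{System model}

\subsection{Multiple receptors with a clock}

Fix rates $0\le\aL<\aH$ and $\beta>0$. The input is a step function $x(t)\in\{\aL,\aH\}$, the binding rate of one unbound receptor. The number $Y_t\in\{0,\ldots,n\}$ of bound receptors makes the transitions
\begin{equation}
\begin{array}{ll}
k\to k+1&\text{at rate }(n-k)x(t),\\
k\to k-1&\text{at rate }k\beta.
\end{array}
\end{equation}
The $\mathrm{BIND}^n$ channel of \cite{TE} is the first-order discretization of these kinetics. We work with them directly, in continuous time.

Logarithms are natural, and $\phi(z)=-z\log z$ with $\phi(0)=0$. For $p\in[0,1]$ let $\ab=\aL+p(\aH-\aL)$, and for $s\ge0$ define
\begin{equation}
\Psi_s(p)=\phi(\ab+s)-p\phi(\aH+s)-(1-p)\phi(\aL+s).
\end{equation}
The capacity per unit time found in \cite{TE} is $nC_1$, where
\begin{equation}\label{e:C1}
C_1=\max_p\frac{\beta}{\ab+\beta}\Psi_0(p).
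\end{equation}

Suppose that the input is $\aH$ for a fraction $p_k$ of the time spent in state $k$, and let $\ab_k$ be the corresponding mean. For $\mathbf p=(p_0,\ldots,p_{n-1})$, the occupation law $\pi(\mathbf p)$ is the unique probability vector satisfying
\begin{equation}\label{e:bal}
\pi_k(n-k)\ab_k=\pi_{k+1}(k+1)\beta,\quad 0\le k<n.
\end{equation}
If all $\ab_k$ equal $a$, then $\pi$ is binomial with parameter $\theta=a/(a+\beta)$, and each receptor completes binding cycles at rate
\begin{equation}
J(a)=\frac{a\beta}{a+\beta}=(1-\theta)a=\theta\beta.
\end{equation}

\subsection{Removing the clock}

Write $+$ for a binding event and $-$ for an unbinding event. The output of the {\em clockless channel} is the word $W_T\in\{+,-\}^*$ listing the events of $[0,T]$ in order. The initial state is fixed and known, and its value will not matter. Thus $W_T$ is equivalent to the sequence of states visited.

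The capacity $\Co_n$ is the supremum of the rates $R$ for which $\lfloor e^{RT}\rfloor$ equiprobable messages can be decoded from $W_T$ with error probability tending to zero as $T\to\infty$. The feedback capacity $\Cfb$ is defined in the same way, except that $x(t)$ may depend on the path of $Y$ before time $t$.

An {\em ensemble} is a random step function with finitely many possible realizations. Given step functions $u,v\ge0$ on an interval, the {\em Poisson word} $V(u,v)$ is read from left to right off two independent Poisson processes: $+$ symbols with intensity $u$, and $-$ symbols with intensity $v$. Its law is unchanged by an increasing change of time. The length of a word $V$ is $|V|$, and $\Delta(V)$ is its number of $+$ symbols minus its number of $-$ symbols.

Put $\eta(m)=1+\log(1+m)$. For any random word,
\begin{equation}\label{e:ent}
H(|V|)\le\eta(\E|V|),\quad H(V)\le(1+2\E|V|)\log2.
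\end{equation}
These follow by comparison with a geometric law and with the law $w\mapsto2^{-2|w|-1}$, respectively.

\section{Results}

\subsection{Mutual information for words}

We begin with a continuity property, a converse bound, and a coding bound.

\begin{lemma}\label{l:cont}
(a) Suppose $\E|V|^2,\E|V'|^2\le B$ and $\Pr(V\ne V')\le\delta\le1/2$. Then $|I(X;V)-I(X;V')|$ is bounded by a function of $B$ and $\delta$ that vanishes as $\delta\to0$.

(b) If uniformly bounded inputs converge weak-$*$ in $L^\infty[0,T]$, the laws of $W_T$ converge in total variation. The same holds for Poisson words and their intensities.
\end{lemma}
\begin{IEEEproof}
(a) Reveal whether $V=V'$, and apply \eqref{e:ent} on the event $V\ne V'$. By Cauchy--Schwarz,
\[
H(V|V')\le\phi(\delta)+\phi(1-\delta)+(\delta+2\sqrt{B\delta})\log2,
\]
and the same bound holds for $H(V'|V)$.

(b) The probability of a given word is an integral over its ordered event times $t_i$. The integrand is a constant, times the product of $x(t_i)$ over the $+$ symbols, times the exponential of minus the integrated jump rate. The product converges weak-$*$ and the exponential converges uniformly. Hence the probability of each word converges, and Scheff\'e's lemma applies. Poisson words are treated identically.
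\end{IEEEproof}

A step function with values in $[\aL,\aH]$ is a weak-$*$ limit of binary ones. By (b), allowing such codewords does not change $\Co_n$, and we allow them whenever there is no feedback.

The lemma also disposes of IID inputs. Let $X$ be IID with mean $a$ on steps of length $1/j$. Cutting time into unit intervals bounds the information rate by $\max_kI(X;W_1|Y_0=k)$. As $j\to\infty$, $X$ tends weak-$*$ in probability to the constant $a$, so this bound tends to zero.

Next, let $\kl(\cdot\|\cdot)$ denote binary relative entropy.

\begin{lemma}\label{l:conv}
Suppose that $+$ and $-$ symbols arrive during $[0,T]$ with bounded predictable intensities $u_t,v_t$, given a message $M$ and the past. Let $V$ be the resulting word, and let $q_t\in[0,1]$ be a fixed function of the word received before $t$. Then
\[
I(M;V)\le H(|V|)+\E\!\int_0^T\!(u_t+v_t)\,\kl\Big(\frac{u_t}{u_t+v_t}\Big\|q_t\Big)dt.
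\]
\end{lemma}
\begin{IEEEproof}
Let $N=|V|$, and let $V_i$ be the $i$th symbol, or a blank if $i>N$. Apply the chain rule, revealing $\ind\{N\ge i\}$ before $V_i$. These indicators contribute at most $H(N)$ in total, so
\[
I(M;V)\le H(N)+\sum_i\Pr(N\ge i)\,I(M;V_i|V^{i-1},N\ge i).
\]
Given $M$, the $i$th arrival time $t$, and the history before $t$, the symbol $V_i$ is $+$ with probability $u_t/(u_t+v_t)$. Mutual information is at most the mean divergence from any fixed output law, and divergence is convex. The $i$th term is therefore at most the expectation of $\ind\{N\ge i\}\,\kl(u_t/(u_t+v_t)\|q_t)$ at that arrival. Summing over arrivals, whose intensity is $u_t+v_t$, gives the integral.
\end{IEEEproof}

Finally, let $X$ be an ensemble on $[0,T]$ with values in $[\aL,\aH]$ and $\E\int X>0$. If independent copies of $X$ are sent in succession, then $(Y_{jT})_j$ is a Markov chain with positive transition probabilities. Let $\sigma$ be its stationary law, and set
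\[
\bar I=\sum_k\sigma_kI(X;W_T|Y_0=k),\qquad \bar m=\E_\sigma|W_T|.
\]

\begin{lemma}\label{l:code}
$\Co_n\ge(\bar I-\eta(\bar m))/T$.
\end{lemma}
\begin{IEEEproof}
Draw each codeword as $N$ independent copies $X_1,\ldots,X_N$ of $X$. Fix $m>\bar m$ and $\delta>0$. By the ergodic theorem, the output has length at most $Nm$ with probability tending to one. In that case it can be cut into $N$ pieces $w_1,\ldots,w_N$ in at most $\binom{\lfloor Nm\rfloor+N}{N}\le e^{N\eta(m)}$ ways. Each cut determines the state $k_j$ at the start of piece $j$.

Let $P_k(w|x)$ be the law of $W_T$ from state $k$, and let $P_k(w)=\E P_k(w|X)$. Accept a codeword if, for some cut,
\[
\prod_{j=1}^N\frac{P_{k_j}(w_j|X_j)}{P_{k_j}(w_j)}\ge e^{N(\bar I-\delta)}.
\]
By the ergodic theorem applied to the true cut, the transmitted codeword is accepted with probability tending to one. For an independent codeword and a fixed cut, the product has mean one. Markov's inequality and the union bound therefore permit $e^{N(\bar I-\eta(m)-2\delta)}$ codewords.
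\end{IEEEproof}

\subsection{With feedback, capacity has a single-letter form}

Consider first two receptors. From state $0$ or $2$ the next symbol is forced. From state $1$, one receptor's binding races the other's unbinding, and wins with probability $x/(x+\beta)$. The bound receptor thus serves as a noisy timer. For general $n$ and $0<k<n$, the winning probability is
\[
\frac{x}{x+s_k},\qquad s_k=\frac{k\beta}{n-k}.
\]

Let $x$ equal $\aH$ with probability $p$ and $\aL$ otherwise. Expanding the divergence gives, for $s>0$,
\begin{multline}\label{e:race}
\E\Big[(x+s)\,\kl\Big(\frac{x}{x+s}\Big\|\frac{\ab}{\ab+s}\Big)\Big]\\
=\E\Big[x\log\frac x{\ab}-(x+s)\log\frac{x+s}{\ab+s}\Big]
=\Psi_0(p)-\Psi_s(p).
\end{multline}
This is $\ab+s$ times the mutual information of one race, when the input probabilities are reweighted in proportion to $x+s$. We obtain the following.

\begin{prop}\label{p:fb}
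For every $n\ge1$,
\begin{equation}\label{e:fb}
\Cfb=\max_{\mathbf p}\sum_{k=1}^{n-1}\pi_k(\mathbf p)(n-k)\big(\Psi_0(p_k)-\Psi_{s_k}(p_k)\big).
\end{equation}
In particular, $\Co_1=0$ and $\Co_n\le\Cfb<nC_1$.
\end{prop}
\begin{IEEEproof}
Given a feedback code, let $\omega_k$ be the expected fraction of $[0,T]$ spent in state $k$, and let $\omega_kp_k$ be the expected fraction spent there with input $\aH$. Apply Lemma~\ref{l:conv} with $q_t=\ab_k/(\ab_k+s_k)$ when $Y_{t-}=k$, except that $q_t=1$ in state $0$ and $q_t=0$ in state $n$. By \eqref{e:race}, $I(M;W_T)/T$ is at most $O(T^{-1}\log T)$ plus the sum in \eqref{e:fb} with $\omega$ in place of $\pi$.

The numbers of upward and downward crossings of an edge differ by at most one. Hence $\omega$ satisfies \eqref{e:bal} with error at most $1/T$, and every limit point of $(\omega,\mathbf p)$ has $\omega=\pi(\mathbf p)$. Fano's inequality gives the converse.

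For achievability we use one codebook per state, as in \cite{GV}; see also \cite{CB}. Increasing $p_0$ increases every $\pi_k$ with $k\ge1$, so take $p_0=1$. By continuity we may assume $0<p_k<1$ for $0<k<n$. Draw codebook $k$ IID from the law $(1-p_k,p_k)$ reweighted by $x+s_k$. On each entry to state $k$, send the next unused symbol of the codeword from that codebook, and hold it until the next event. Use fresh random symbols once the codeword is exhausted.

The mean holding time is proportional to $1/(x+s_k)$. Averaged over codebooks, the input is therefore $\aH$ for a fraction $p_k$ of the time in state $k$, and the occupation law is $\pi(\mathbf p)$. The number of visits to $k$ per unit time converges in probability to $\pi_k(n-k)(\ab_k+s_k)$. Choose the codeword length per unit time slightly below this value. The receiver sorts the symbols by state, and sees for each $k$ a memoryless channel whose uses are races. Shannon's theorem and \eqref{e:race} give \eqref{e:fb}.

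For $n=1$ the sum is empty. For any $n$, \eqref{e:C1} and \eqref{e:bal} give
\[
\sum_{k<n}\pi_k(n-k)\Psi_0(p_k)\le C_1\sum_{k<n}\pi_k(n-k)\frac{\ab_k+\beta}{\beta}=nC_1.
\]
If the maximum in \eqref{e:fb} is positive, some term has $\pi_k>0$ and $0<p_k<1$. Then $\Psi_{s_k}(p_k)>0$, so $\Cfb<nC_1$.
\end{IEEEproof}

\subsection{For weak signals, $n$ receptors are worth at most $(n-1)/2$}

Fix $n\ge2$ and $a>0$, and let $\aL=a(1-\eps)$ and $\aH=a(1+\eps)$. Let $\pi$ be binomial with parameters $n$ and $\theta=a/(a+\beta)$. Put $\lambda_k=(n-k)a$, $\mu_k=k\beta$, and
\[
f(k)=\frac{\lambda_k\mu_k}{\lambda_k+\mu_k},\qquad F=\sum_k\pi_kf(k).
\]
As $\eps\to0$, we have $\pi(\mathbf p)\to\pi$ and, by Taylor expansion,
\[
(n-k)\big(\Psi_0(p_k)-\Psi_{s_k}(p_k)\big)=2p_k(1-p_k)\eps^2f(k)+O(\eps^3),
\]
both uniformly in $\mathbf p$. Expanding \eqref{e:C1} in the same way, we find
\begin{equation}\label{e:weakfb}
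\Cfb\sim\eps^2F/2,\qquad C_1\sim\eps^2J(a)/2.
\end{equation}
To leading order, the first rate needs no feedback. Weak signals can use symbols so long that counting events is an adequate clock.

\begin{prop}\label{p:weak}
For fixed $n\ge2$, $a$, and $\beta$,
\begin{equation}\label{e:neff}
\lim_{\eps\to0}\frac{\Co_n}{C_1}
=\sum_{k=0}^n\binom nk\frac{\theta^k(1-\theta)^{n-k}\,k(n-k)}{(n-k)\theta+k(1-\theta)}.
\end{equation}
The right side is at most $(n-1)/2$, with equality exactly when $\theta=1/2$. For each $\theta\in(0,1)$ it is asymptotic to $n/2$ as $n\to\infty$.
\end{prop}
\begin{IEEEproof}
The right side equals $F/J(a)$. In view of \eqref{e:weakfb}, we prove \eqref{e:neff} by achieving the rate $\eps^2(F/2+o(1))$.

{\em The input.} Let $\nu=\sum_k\pi_k(\lambda_k+\mu_k)$, and set
\[
m=\lceil\eps^{-3/2}\rceil,\quad \ell=m/\nu,\quad b=\lceil\eps^{-3/4}\rceil,\quad T=b\ell.
\]
These choices ensure that
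\begin{equation}\label{e:scales}
\eps T+\sqrt T=o(m),\quad \eps^2m\to0,\quad \log T=o(\eps^2T).
\end{equation}
Take independent fair signs $B_1,\ldots,B_b$, and send $X(t)=a(1+\eps B_{j(t)})$, where $j(t)=\lfloor t/\ell\rfloor+1$. The estimates below hold for every initial state. Martingales are taken with the signs known at time zero.

{\em Counting as a clock.} Let $\mathcal A$ be the generator of $Y$ at $\eps=0$. For a function $g$ of the state, solve $\mathcal A\hat g=\pi(g)-g$. The true generator differs from $\mathcal A$ by $O(\eps)$, and the martingale in Dynkin's formula for $\hat g(Y_t)$ has variance $O(t)$. Thus
\begin{equation}\label{e:erg}
\E\Big|\int_0^tg(Y_u)\,du-t\pi(g)\Big|=O(1+\eps t+\sqrt t).
\end{equation}
Let $N_t$ count the events before time $t$. It differs from $\int_0^t(\lambda_{Y_u}+\mu_{Y_u})du$ by $O(\eps t)$ plus a martingale of variance $O(t)$. Hence $\E|N_t-\nu t|=o(m)$, uniformly for $t\le T$.

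Put $\hat\jmath(t)=\lfloor N_t/m\rfloor+1$. If $t$ is farther than $\delta\ell$ from every multiple of $\ell$, then $\hat\jmath(t)\ne j(t)$ forces $|N_t-\nu t|\ge\delta m$. Markov's inequality, followed by $\delta\to0$, yields
\begin{equation}\label{e:sync}
\int_0^T\Pr\big(\hat\jmath(t)\ne j(t)\big)\,dt=o(T).
\end{equation}

{\em The statistics.} Let $q_k=\lambda_k/(\lambda_k+\mu_k)$. Give an event leaving state $k$ the score $1-q_k$ if it is $+$, and $-q_k$ if it is $-$. For $j\le b$, let $Z_j$ be the total score of the events in $[0,T]$ with $\hat\jmath=j$. This is a function of $W_T$. Its compensator is
\[
A_j=\eps\int_0^T\ind\{\hat\jmath(t)=j\}B_{j(t)}f(Y_t)\,dt.
\]
By \eqref{e:erg} and \eqref{e:sync},
\begin{equation}\label{e:mean}
\sum_j\E[B_jZ_j]=\sum_j\E[B_jA_j]=\eps T(F+o(1)).
\end{equation}
Since $(1-q_k)^2\lambda_k+q_k^2\mu_k=f(k)$, the martingale parts satisfy
\[
\sum_j\E(Z_j-A_j)^2\le(1+\eps)\,\E\int_0^Tf(Y_t)\,dt.
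\]
The total jump rate is bounded below, so the time during which $\hat\jmath=j$ has second moment $O(m^2)$. Therefore $\sum_j\E A_j^2=O(\eps^2m^2b)=o(T)$, and
\begin{equation}\label{e:var}
\sum_j\E Z_j^2\le T(F+o(1)).
\end{equation}
Independence of the signs, Pinsker's inequality, and Cauchy--Schwarz now give
\begin{align*}
I(X;W_T)&\ge\sum_jI(B_j;Z_j)\ge\frac12\sum_j\E\big[\E[B_j|Z_j]^2\big]\\
&\ge\frac{(\sum_j\E[B_jZ_j])^2}{2\sum_j\E Z_j^2}\ge\eps^2T\Big(\frac F2+o(1)\Big),
\end{align*}
where the last step uses \eqref{e:mean} and \eqref{e:var}. The penalty $\eta(\bar m)$ in Lemma~\ref{l:code} is $O(\log T)$, which is negligible by \eqref{e:scales}. This proves \eqref{e:neff}.

{\em The bound.} For every real $w$ we have $f(k)\le\lambda_kw^2+\mu_k(1-w)^2$. In state $k$ choose
\[
w=\frac{n-1}{2n}+\frac{k-(n-1)\theta}{n}.
\]
The quantity $\pi_k\lambda_k=\pi_{k+1}\mu_{k+1}$ is $nJ(a)$ times the binomial$(n-1,\theta)$ mass at $k$. Summing over $k$ gives
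\[
\frac F{J(a)}\le\frac{n-1}{2n}\big(n-1+4\theta(1-\theta)\big).
\]
This is less than $(n-1)/2$ unless $\theta=1/2$. At $\theta=1/2$, the denominator in \eqref{e:neff} is $n/2$ and $k(n-k)$ has mean $n(n-1)/4$, so equality holds. The last assertion follows from the law of large numbers.
\end{IEEEproof}

Every interval $[\aL,\aH]$ contains one of the form $[a(1-\eps),a(1+\eps)]$ with $\eps$ small. Consequently $\Co_n>0$ for all $n\ge2$ and all admissible rates.

\subsection{Generalizing to arbitrary signals as $n\to\infty$}

Over a time of order $1/n$, the bound fraction $\theta$ of a large population hardly moves. Given an input $x$ on $[0,D]$, we therefore consider the Poisson word
\[
V_\theta=V\big((1-\theta)x,\ \theta\beta\big).
\]
Let $W$ be the output of $n$ receptors, started at $k$ and driven by $x(nt)$ for $0\le t\le D/n$.

We couple these words as follows. Generate candidate $+$ and $-$ symbols on $[0,D]$ at rates $\aH$ and $\beta$. Using common uniform variables, accept them with probabilities $(1-y)x/\aH$ and $y$, respectively. Here $y$ is the current bound fraction for $W$, and $y=\theta$ for $V_\theta$. If there are $N$ candidates, the two values of $y$ never differ by more than $|k/n-\theta|+N/n$. For fixed $D$, the expected number of candidates treated differently is thus
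\begin{equation}\label{e:couple}
O(|k/n-\theta|+1/n),
\end{equation}
uniformly in $x$, $k$, and $\theta$. The same construction couples $V_\theta$ and $V_{\theta'}$, with bound $O(|\theta-\theta'|)$.

In the long run, bindings and unbindings must balance. For $0\le\rho<1<\rho'$, define
\begin{equation}
K_S(\rho,\rho')=\sup_UI\big(U;V(U,1)\big),\quad K=\inf_{S>0}\frac{K_S}{S},
\end{equation}
where $U$ ranges over ensembles on $[0,S]$ with values in $[\rho,\rho']$ and $\E\int U=S$. If $\theta=a/(a+\beta)$, rescaling time by $J(a)$ turns $V_\theta$ into $V(U,1)$, with $U=X/a$ and $S=J(a)D$. The constraint on $U$ then reads $\E\Delta(V_\theta)=0$.

\begin{prop}\label{p:large}
For fixed $0\le\aL<\aH$ and $\beta>0$,
\begin{equation}\label{e:c}
\lim_{n\to\infty}\frac{\Co_n}{n}=c:=\sup_{\aL<a<\aH}J(a)\,K\Big(\frac{\aL}a,\frac{\aH}a\Big).
\end{equation}
Moreover, $0<c\le(\log2)\,C_1$.
\end{prop}
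\begin{IEEEproof}
{\em Achievability.} Fix $a$, $S$, and an admissible $U$. Put $\theta=a/(a+\beta)$ and $D=S/J(a)$, and use the corresponding input on blocks of duration $D/n$. By \eqref{e:couple} with $k/n$ in place of $\theta$, the increment of $Y$ over a block started at $k$ has mean
\[
-D(a+\beta)(k/n-\theta)+O(1/n).
\]
Its second moment is bounded. Under the stationary law $\sigma$, the mean increment of $(Y-n\theta)^2$ is zero, and so $\E_\sigma(Y/n-\theta)^2=O(1/n)$. By \eqref{e:couple} and Lemma~\ref{l:cont}(a), $\bar I\to I(U;V(U,1))$ and $\bar m\to2S$. Lemma~\ref{l:code} gives
\begin{equation}\label{e:low}
\liminf_{n\to\infty}\frac{\Co_n}n\ge J(a)\,\frac{K_S(\aL/a,\aH/a)-\eta(2S)}{S}.
\end{equation}
Letting $S\to\infty$ and optimizing over $a$, the lower limit is at least $c$.

{\em Converse.} We must rule out any gain from sweeping the bound fraction up and down. For $\theta\in[0,1]$ and real $\gamma$, let
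\[
\Gamma_D(\theta,\gamma)=\frac1D\sup_X\big(I(X;V_\theta)+\gamma\,\E\Delta(V_\theta)\big),
\]
where $X$ ranges over all ensembles on $[0,D]$ with values in $[\aL,\aH]$. This function is convex in $\gamma$. It is continuous in $\theta$ by the coupling and Lemma~\ref{l:cont}(a). Cutting $[0,D']$ into intervals of length $D$ and a remainder shows that, for fixed $D$ and $\gamma$,
\begin{equation}\label{e:sub}
\Gamma_{D'}(\theta,\gamma)\le\Gamma_D(\theta,\gamma)+O(1/D')
\end{equation}
as $D'\to\infty$, uniformly in $\theta$.

Fix $\delta>0$. We claim that each $\theta$ admits $D$ and $\gamma$ with $\Gamma_D(\theta,\gamma)<c+\delta$.

First suppose $\theta=a/(a+\beta)$ with $\aL<a<\aH$. The supremum of $I(X;V_\theta)$ subject to $\E\Delta=z$ is a finite concave function of $z$, and zero is interior to its domain. A supporting line at zero supplies $\gamma$ with $\Gamma_D(\theta,\gamma)=J(a)K_S/S$, where $S=J(a)D$. This is below $c+\delta$ for a suitable $D$.

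Otherwise $\theta\beta\le(1-\theta)\aL$ or $\theta\beta\ge(1-\theta)\aH$. Take $D=1$. Now $\E\Delta$ cannot change sign as $X$ varies. Also, $V_\theta$ can be coupled to the output of the constant input $\aL$ or $\aH$, respectively, so that they differ with probability at most $|\E\Delta|$. By Lemma~\ref{l:cont}(a), $I(X;V_\theta)\le\delta/2$ when $|\E\Delta|$ is small, and by \eqref{e:ent} it is always bounded. A sufficiently large $\gamma$ of the opposite sign gives $\Gamma_1\le\delta/2$. This proves the claim.

Each inequality in the claim persists on a neighborhood of $\theta$. Cover $[0,1]$ by finitely many such neighborhoods, and use \eqref{e:sub} to pass to a common $D$. Average the multipliers using a Lipschitz partition of unity. By convexity, this produces a Lipschitz function $\gamma(\cdot)$ with
\[
\Gamma_D(\theta,\gamma(\theta))\le c+2\delta\quad\text{for all }\theta\in[0,1].
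\]
Let $G(k)=n\int_0^{k/n}\gamma(\theta)\,d\theta$. Then $G(k+z)-G(k)=\gamma(k/n)z+O(z^2/n)$. By \eqref{e:couple} and Lemma~\ref{l:cont}(a), for all large $n$, every initial state $k$, and every ensemble,
\begin{equation}\label{e:slot}
I(X;W_{D/n})+\E\,G(Y_{D/n})-G(k)\le D(c+3\delta).
\end{equation}

Given a code of duration $T$, cut time into slots of length $D/n$ and tell the decoder which symbols belong to which slot. Conditioned on the earlier slots, the current state is known and the next input segment is an ensemble, so \eqref{e:slot} applies. In the chain rule the terms involving $G$ telescope. Hence $I(M;W_T)\le nT(c+3\delta)+O(n)$. Fano's inequality, with $T\to\infty$, gives $\Co_n\le n(c+3\delta)$ for large $n$. This proves \eqref{e:c}.

{\em Positivity.} Fix $a$, and choose $\zeta\in(0,1)$ with $a(1\pm\zeta)\in[\aL,\aH]$. Let $S=b^3$, and divide $[0,S]$ into $b$ slots of length $b^2$. Given independent fair signs $B_j$, let $U=1+\zeta B_j$ on the first half of slot $j$ and $U=1-\zeta B_j$ on the second half.

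The number of symbols before slot $j$ has mean $2(j-1)b^2$ and standard deviation $O(b^{3/2})$. Consider the $\lfloor b^2/2\rfloor$ symbols following position $2(j-1)b^2$. With probability tending to one, uniformly in $j$, all but $o(b^2)$ of them come from the first half of slot $j$, and their majority is $B_j$. Thus $K_S\ge b(\log2-o(1))$. This exceeds $\eta(2S)$ for large $b$, so $c>0$ by \eqref{e:low}.

{\em Comparison with $C_1$.} Put $r(u)=u\log u-u+1$ and
\[
g(u)=(1+u)\,\kl\Big(\frac u{1+u}\Big\|\frac12\Big).
\]
The function $(\log2)r-g$ vanishes at $0$ and has a double zero at $1$. Its second derivative is $u^{-1}(\log2-1/(1+u))$. It is therefore concave up to a point of $(0,1)$ and convex afterwards, and hence nonnegative.

Lemma~\ref{l:conv} with $q_t=1/2$ now gives
\[
I(U;V(U,1))\le\eta(2S)+(\log2)\,\E\int r(U).
\]
On $[\aL/a,\aH/a]$ the convex function $r$ lies below its chord. The value of that chord at $1$ is $\Psi_0(p)/a$, where $p$ is chosen so that $\ab=a$. Thus $K\le(\log2)\Psi_0(p)/a$, and \eqref{e:C1} completes the proof.
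\end{IEEEproof}

\subsection{For strong signals, the limit is a deletion channel}

Suppose that $\aL\ll a\ll\aH$. In a large population, a brief high input then writes a run of $+$ symbols, and a low input writes a run of $-$ symbols. The receiver sees a Poisson sample of a binary waveform, without the sampling times. The binary deletion channel behaves in the same way when its deletion probability $d$ is close to one \cite{MD}. Dalai \cite{Dalai} proved that its capacity has a limiting slope
\begin{equation}
\kappa=\lim_{d\to1}\frac{\Cdel(d)}{1-d}.
\end{equation}

To make the comparison precise, let $Q(\Lambda)$ be the supremum of $I(Z;V(Z,1-Z))$ over ensembles on $[0,\Lambda]$ with values in $[0,1]$. Let $Q_{N,d}$ be the maximal mutual information of the deletion channel on $N$ bits. It is known \cite{Dob}, \cite[Lemma~1]{Dalai} that
\[
\Cdel(d)=\lim_{N\to\infty}Q_{N,d}/N=\inf_NQ_{N,d}/N.
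\]
Sending independent blocks and subtracting the entropy of their output lengths gives
\[
Q_{N,d}-\eta\big(N(1-d)\big)\le N\Cdel(d)\le Q_{N,d}.
\]

Take $N=\lfloor\Lambda/(1-d)\rfloor$, and identify a bit string with a $\{0,1\}$-valued function on $N$ equal cells of $[0,\Lambda]$. The Poisson word contains Poisson$(\Lambda/N)$ copies of each bit, instead of Bernoulli$(1-d)$ copies. The two output laws are thus within $O(1/N)$ in total variation, uniformly in the string. Moreover, every $[0,1]$-valued step function is a weak-$*$ limit of such functions as $N\to\infty$. Lemma~\ref{l:cont} shows that $Q_{N,d}\to Q(\Lambda)$ as $d\to1$. Hence
\begin{equation}\label{e:Q}
\kappa\Lambda\le Q(\Lambda)\le\kappa\Lambda+\eta(\Lambda).
\end{equation}
We can now prove the main result.

\begin{prop}\label{p:del}
For all admissible rates, $c\le2\beta\kappa$. For fixed $\aL\ge0$ and $\beta>0$,
\begin{align}
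\lim_{\aH\to\infty}\,\lim_{n\to\infty}\frac{\Co_n}n&=2\beta\kappa,\label{e:main}\\
\lim_{\aH\to\infty}\,\liminf_{n\to\infty}\frac{\Cfb}n&=2\beta\log2,\label{e:mainfb}
\end{align}
whereas $C_1\to\infty$. Equation \eqref{e:mainfb} also holds with $\limsup$ in place of $\liminf$.
\end{prop}
\begin{IEEEproof}
Let $U$ be admissible for $K_S$. Change time so that the total intensity is one. The output becomes $V(Z,1-Z)$ on an interval of random length $\Lambda=S+\int U$, with $\E\Lambda=2S$. Reveal $\lfloor\Lambda\rfloor$, and separate the symbols emitted after that time. By \eqref{e:ent}, \eqref{e:Q}, and Jensen's inequality,
\begin{align*}
I(U;V(U,1))&\le\eta(2S)+\E\,Q(\lfloor\Lambda\rfloor)+3\log2\\
&\le2\kappa S+O(\log S).
\end{align*}
Thus $K\le2\kappa$. Since $J(a)<\beta$, we get $c\le2\beta\kappa$.

Conversely, fix a large $\Lambda$ and an ensemble $Z$ on $[0,\Lambda]$ with information at least $\kappa\Lambda-1$. By Lemma~\ref{l:cont} we may keep its values away from $0$ and $1$. The variable $\lfloor\int Z\rfloor$ takes at most $\Lambda+1$ values, so conditioning on a suitable one loses at most $\log(\Lambda+1)$ nats.

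Let $Z,Z'$ be independent copies of the conditioned ensemble. Concatenate $Z$, then $1-Z'$, and then a piece of length $4$ with constant value
\[
\frac14\Big(2-\int Z+\int Z'\Big)\in\Big(\frac14,\frac34\Big).
\]
Each sign now has total intensity exactly $S=\Lambda+2$. Change time so that the $-$ intensity is one. This gives an ensemble $U$ on $[0,S]$ with $\int U=S$ and values in a compact subset of $(0,\infty)$. Revealing the lengths of the first two output pieces costs at most $2\eta(\Lambda)$. Therefore
\[
K_S(\rho,\rho')\ge2\kappa\Lambda-O(\log\Lambda)
\]
once $\rho$ is small enough and $\rho'$ is large enough.

Take $a=\sqrt{\aH\beta}$. As $\aH\to\infty$, we have $\aL/a\to0$, $\aH/a\to\infty$, and $J(a)\to\beta$. Apply \eqref{e:low} and then let $\Lambda\to\infty$ to obtain \eqref{e:main}.

With feedback, $\E|W_T|\le2n\beta T+n$. Lemma~\ref{l:conv} with $q_t=1/2$ thus gives $\Cfb\le2n\beta\log2$. For the reverse bound, set every $p_k$ in \eqref{e:fb} equal to the value $p$ for which $\ab=a=\sqrt{\aH\beta}$. The binomial law concentrates where $s_k$ is close to $a$, so
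\[
\liminf_{n\to\infty}\Cfb/n\ge(1-\theta)\big(\Psi_0(p)-\Psi_a(p)\big).
\]
By \eqref{e:race}, the right side is $2J(a)$ times the mutual information of a binary channel with equiprobable outputs. Its crossover probabilities are $\aL/(\aL+a)$ and $a/(\aH+a)$. Both tend to zero, which proves \eqref{e:mainfb}. Finally, the same $p$ gives $\Psi_0(p)\sim(a/2)\log\aH$, so $C_1\to\infty$.
\end{IEEEproof}

Rubinstein and Con \cite{RC} showed that $\kappa$ lies between $0.1221$ and $0.3745$ bits, and a recent preprint of Soysal \cite{Soy} lowers the upper bound to $1/4$. With the latter value, each receptor in the limit \eqref{e:main} conveys between $0.24$ and $0.5$ bits per mean bound time $1/\beta$. Feedback raises this to two bits.

\section{Discussion}

The converse in \cite{TE} rests on the principle that two independent receptors can be considered separately. With a clock this is valid, because their separate records determine the joint record. Without one, each record merely alternates between $+$ and $-$, and the whole information rate comes from the way the records interleave. This is why $\Co_2>2\Co_1=0$.

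Unbinding events, which carry no information when times are known, now supply the time base. They do so imperfectly. A large population loses at least $30\%$ of its capacity at any fixed reaction rates, and half of it in the weak-signal limit. The factor of two has the same origin as the one by which maximum likelihood estimation \cite{EW} improves on the Berg--Purcell estimate \cite{BP} of a constant concentration: randomness in unbinding enters the measurement. For strong signals there is a further loss from synchronization errors, measured by the gap between $\kappa$ and $\log2$.

We have not found $\Co_n$ in closed form for finite $n\ge2$ away from the weak-signal limit, and \eqref{e:c} is a multi-letter formula. By Proposition~\ref{p:del}, evaluating it for all rates would determine $\kappa$, whose value is unknown. We also leave open whether $\log 2$ can be replaced by $1/2$ in Proposition~\ref{p:large}, and whether the two limits in \eqref{e:main} commute. The model remains idealized: the concentration may switch arbitrarily fast, the order of events is registered without error, and the decoder is told when the transmission begins and ends.

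\end{document}
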